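# Sharp consensus formation times in arbitrarily connected societies at high temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the thermal dynamics of Neirotti's society, in which $M$ perceptrons with $N$ weights each judge $\alpha N$ fixed binary issues in the presence of a social rule $B$. We take $N\to\infty$ at small inverse temperature $\beta$, with $\alpha\beta$ fixed, starting from nondegenerate, delocalized states. We prove that on every network the overlaps follow closed differential equations. For bounded times and bounded peer pressure, the mean error vanishes with $\beta$, uniformly in $M$. We then find the worst-case consensus time of these equations. If all peer pressures lie on the same side of the critical value, with a rescaled margin $g$, consensus forms by time $(4g)^{-1}\log M+O_g(1)$, on every network and from every nondegenerate state. For each $g$, suitable fully connected societies attain this bound, whereas networks of subexponential growth and bounded peer pressure need only bounded time. The hypothesis cannot be dropped: we give a network in which one exceptional agent holds everyone close to $B$ for a time exponential in $N$, although unanimous opposition is the ground state.

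---

In this letter we determine how long a society of adaptive agents takes to form a consensus for or against a social rule $B$, and how this time depends on the network. The model is that of Neirotti [1], who computed the equilibrium of the fully connected society by the replica method and used the volume of information as a measure of time. He expected more realistic graphs to be slower, and left them open. Here we hold the information fixed and follow the relaxation itself. In the high-temperature limit, the expected ordering is reversed for this time. Among societies whose peer pressures all exceed the critical value by a given rescaled margin, a fully connected one is the slowest, up to an additive constant.

The equilibrium on random graphs was later studied with replicas [2], and dynamical studies of such societies have used on-line learning rules [3]. The limit $\beta\to0$ at fixed $\alpha\beta$ comes from the statistical mechanics of learning [4]. Justifying it for the dynamics is delicate, because the energy is a step function of quenched issues. The dynamical theory of such energies [5] is heuristic, and rigorous mean-field results such as [6] assume Lipschitz forces. We use differential inequalities for one-time observables, as in [7], and control errors by entropy production, as in [8]. The steps are handled by a corrector in the spirit of homogenization, built so that every singular term has a definite sign.

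An issue is a string $\xi\in\{\pm1\}^N$, with $N$ odd. Agent $a\in\{1,\dots,M\}$ has a unit synaptic vector $x_a=\mathbf J_a/\sqrt N$ and the opinion $\sigma_a(\xi)=\operatorname{sgn}(x_a\cdot\xi)$. The rule $B$ has index $0$ and the fixed vector $x_0=(1,\dots,1)/\sqrt N$. Given social strengths $\eta_{ac}\ge0$, with $\eta_{aa}=0$, and $P=\lfloor\alpha N\rfloor$ independent uniform issues $\xi_\mu$, the energy of [1] is
$$
E=\sum_{\mu=1}^P\sum_{a=1}^M \mathbf 1_{\sigma_a(\xi_\mu)\ne\sigma_0(\xi_\mu)}\Big[1-\sum_{c=1}^M\eta_{ac}\mathbf 1_{\sigma_c(\xi_\mu)\ne\sigma_0(\xi_\mu)}\Big].
$$
It depends only on $\eta_{ac}+\eta_{ca}$, so we may take $\eta$ symmetric even for directed graphs. We call $D_a=\sum_c\eta_{ac}$ the *peer pressure* on $a$; it generalizes the parameter $H_0$ of [1]. Put $w_{ac}=\eta_{ac}$ for $a,c\ge1$ and $w_{a0}=w_{0a}=1-D_a$. A rearrangement, as in [2], gives almost everywhere
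$$
E=\sum_\mu\sum_{0\le a<c\le M}w_{ac}\,\mathbf 1_{\sigma_a(\xi_\mu)\ne\sigma_c(\xi_\mu)}.\tag{1}
$$
Throughout,
$$
t=\alpha\beta/\pi,\qquad L=\max_{a\ge1}\sum_{c\ge0}|w_{ac}|.
$$

Let $dx$ be the uniform probability on the product of the $M$ spheres, and let $d\nu=Z^{-1}e^{-\beta E}dx$. The *thermal dynamics* is the Langevin diffusion of $\nu$, defined by the Dirichlet form
$$
\mathcal E(f,f')=\frac1N\sum_a\int\nabla_af\cdot\nabla_af'\,d\nu
$$
on $H^1$. Each agent diffuses and is partially reflected where one of its opinions changes. The law at time $s$ is $f_s\,d\nu$, where $f_s=T_sf_0$ and $T_s$ is the associated self-adjoint Markov semigroup. We write $\mathbb E$ for expectation under this law, with the issues held fixed, and $\langle\cdot\rangle$ for the average over one fresh issue. The symbol $o(1)$ refers to $N\to\infty$.

The order parameters are the overlaps $Q_{ac}(x)=x_a\cdot x_c$, for $0\le a,c\le M$. For a positive definite matrix $Q$ with unit diagonal, put $\kappa_{ac}=tw_{ac}/\sqrt{1-Q_{ac}^2}$. The *limiting flow* is, for $a\ne b$,
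$$
\dot Q_{ab}=\mathsf v_{ab}+\mathsf v_{ba},\qquad \mathsf v_{0b}=0,\qquad
\mathsf v_{ab}=-Q_{ab}+\sum_{c\ne a}\kappa_{ac}(Q_{cb}-Q_{ac}Q_{ab})\quad(a\ge1).\tag{2}
$$
For $a,c\ge1$, let $R_a=Q_{a0}$ and $G_{ac}=Q_{ac}-R_aR_c$. Thus $G$ is the Gram matrix of the components perpendicular to $B$, and it measures agreement on *socially neutral issues* [1]. Define the symmetric $M\times M$ matrix $K$ by
$$
K_{ac}=-\kappa_{ac}\quad(a\ne c),\qquad K_{aa}=1+\sum_{c\ge0,\ c\ne a}\kappa_{ac}Q_{ac}.
$$
By substitution, (2) is equivalent to
$$
\dot R_a=-(KR)_a+\kappa_{a0},\qquad \dot G=2I-KG-GK.\tag{3}
$$

**Lemma 1.** *Let $\lambda(s)$ be the least eigenvalue of $G(s)$, and suppose $\lambda_0=\lambda(0)>0$. The flow exists for all $s\ge0$, and for $a\ne c$*
$$
1-Q_{ac}(s)^2\ge\lambda(s)\ge\min\{\lambda_0+s,\lambda_*\},\qquad \lambda_*=(2+4tL)^{-2}.
$$

*Proof.* Realize $Q$ by unit vectors. For $a\ge1$, the squared distance from $x_a$ to the span of all the others is $1/(G^{-1})_{aa}\ge\lambda$. This gives the first inequality. The absolute row sums of $K$ are therefore at most $1+2tL/\sqrt\lambda$. By (3), $\dot\lambda\ge2-2\lambda-4tL\sqrt\lambda$ almost everywhere, and the right side is at least $1$ when $\lambda\le\lambda_*$. So the flow stays in a compact set of positive definite matrices. ∎

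Since the issues are binary, we must also control the weight that an agent places on a few coordinates. Put
$$
\ell(x)=\sum_i\chi(x_i),\qquad \chi(u)=\frac{u^4}{u^2+\tau^2},\qquad \tau=N^{-1/4}.
$$
We have $|\chi'(u)|\le4\chi(u)/|u|$, where the right side increases with $|u|$, and $0\le\chi''(u)\le12\min(1,u^2/\tau^2)$. Writing $\partial$ for Euclidean derivatives, we obtain for unit vectors
$$
|\partial\ell(x)|\le4\sqrt{\ell(x)},\quad |\partial\ell(x)\cdot y|\le4\ell(x)+4\ell(y),\quad 0\preceq\partial^2\ell\preceq12I,\quad \operatorname{tr}\partial^2\ell\le12\sqrt N.\tag{4}
$$

Let $Q(0)$ be positive definite. A sequence of initial laws is *admissible* if its densities with respect to $dx$ are at most $e^{A_0MN}$ for some constant $A_0$, and if $Q(x)\to Q(0)$ and $\sum_a\ell(x_a)\to0$ in probability. The *standard* initial law is $dx$ conditioned on $\max_{a,c}|Q_{ac}(x)-Q_{ac}(0)|\le1/N$.

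The standard law is admissible, with $A_0$ depending only on $\lambda_0$. Indeed, under $dx$ the overlaps have the classical density
$$
e^{o(N)}(\det Q)^{(N-M-2)/2}.\tag{5}
$$
Given $Q$, each $x_a$ is uniform on its sphere of latitude around $x_0$, where $\ell$ has mean $O(N^{-1/2})$.

**Theorem 1 (equations of motion).** *Fix a network, $t>0$, $\beta>0$, $S>0$ and an admissible sequence of initial laws, and let $Q(s)$ solve (2). With probability tending to one over the issues as $N\to\infty$, there are numbers $v_0=0$ and $v_1,\dots,v_M\ge0$ such that, for all $a\ne b$,*
$$
\sup_{s\le S}\mathbb E\,|x_a\cdot x_b-Q_{ab}(s)|^2\le v_a+v_b,\qquad \frac1M\sum_av_a\le Ce^{CS}\beta^{1/8}.
$$
*The constant $C$ depends only on $t,L,A_0,\lambda_0$, and not on $M$.*

The proof uses three lemmas. The first two compute a smoothed force, and the third shows that it can replace the true, singular force.

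**Lemma 2.** *Let $\alpha\ge1$. With probability tending to one, the hyperplanes $\xi_\mu^\perp$ are distinct and*
$$
\Big|\frac1P\sum_\mu\mathbf 1_{\mathcal A}(\xi_\mu)(v\cdot\xi_\mu)^j-\big\langle\mathbf 1_{\mathcal A}(\xi)(v\cdot\xi)^j\big\rangle\Big|\le C\alpha^{-1/4}
$$
*for $j=0,1,2$, all unit $v$, and all intersections $\mathcal A$ of at most three half-spaces.*

*Proof.* Distinctness follows from a union bound. We use two standard estimates [9], each valid with probability tending to one. First, empirical and true probabilities differ by at most $C\alpha^{-1/2}$, uniformly over intersections of four half-spaces, because this class has VC dimension $O(N)$. Second, $\|P^{-1}\sum_\mu\xi_\mu\xi_\mu^T-I\|\le C\alpha^{-1/2}$.

Let $\bar u$ be $u=v\cdot\xi$ clipped to $[-\alpha^{1/8},\alpha^{1/8}]$. Integrating the first estimate over level sets proves the claim with $\bar u^j$ in place of $u^j$. The remainder satisfies $|u^j-\bar u^j|\le u^2-\bar u^2$. The true mean of $u^2-\bar u^2$ is at most $3\alpha^{-1/4}$, since $\langle u^4\rangle\le3$. Its empirical mean is then $O(\alpha^{-1/4})$, by the second estimate and the claim for $\bar u^2$. ∎

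Write $\varphi_\delta(z)=(2\delta)^{-1}\mathbf 1_{|z|\le\delta}$.

**Lemma 3.** *Fix $\delta\in(0,1)$. The following hold uniformly over unit vectors $x,y,v$, with constants independent of $\delta$.*

*(i) If $\ell(x)\le1/8$, then $\langle\varphi_\delta(x\cdot\xi)(1+(v\cdot\xi)^2)\rangle\le C+o(1)$.*

*(ii) For each $\epsilon_1>0$ there is $\epsilon_0>0$ such that, if $|x\cdot y|\le1-\epsilon_1$ and $\ell(x)+\ell(y)\le\epsilon_0$, then*
$$
\Big|\big\langle\operatorname{sgn}(y\cdot\xi)\,\varphi_\delta(x\cdot\xi)\,\xi\big\rangle-\frac{y-(x\cdot y)x}{\pi\sqrt{1-(x\cdot y)^2}}\Big|\le C_{\epsilon_1}\big(\delta+\ell(x)+\ell(y)\big)+o(1).
$$

*Proof.* For (ii), take the scalar product with $v$. Let $\mathcal I$ be the set of coordinates where $|x_i|>\tau$, $|y_i|>\tau$ or $|v_i|>\sqrt\tau$. With $r_i=(x_i,y_i)$,
$$
m:=\sum_{i\in\mathcal I}|r_i|^2\le C(\ell(x)+\ell(y)+\tau).
$$
For small $\epsilon_0$ and large $N$, the covariance of $X'=\sum_{i\notin\mathcal I}r_i\xi_i$ is therefore at least $(\epsilon_1/2)I$.

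Replacing the $\xi_i$ with $i\notin\mathcal I$ by standard Gaussians costs $o(1)$, uniformly. To see this, take any sequence of $x,y,v$. Pass to a subsequence along which the sums over $\mathcal I$ converge in law and the covariances of the remaining sums converge. Lindeberg's theorem gives the same limit law before and after the replacement. The integrand is continuous almost everywhere for this law, and is uniformly integrable because fourth moments are bounded.

After the replacement, put $X=\sum_{i\in\mathcal I}r_i\xi_i$ and
$$
h(z)=\langle\varphi_\delta(z_1+X'_1)\operatorname{sgn}(z_2+X'_2)\rangle.
$$
Differentiating the Gaussian density and using $\int\varphi_\delta=1$ bounds the first three derivatives of $h$, independently of $\delta$. By Gaussian integration by parts and Taylor expansion at $0$, the required average is
$$
\Big\langle h(X)\sum_{i\in\mathcal I}v_i\xi_i\Big\rangle+\sum_{i\notin\mathcal I}v_ir_i\cdot\langle\nabla h(X)\rangle=\sum_iv_ir_i\cdot\nabla h(0)+O(m).
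$$
The same identity holds if the $\xi_i$ with $i\in\mathcal I$ are Gaussian too. For fully Gaussian $\xi$, integration in the plane of $x$ and $y$ gives the stated vector with error $O(\delta)$.

For (i), define $\mathcal I$ without $y$ and make the same replacement. The Gaussian part of $x\cdot\xi$ has variance between $1/2$ and $1$, so its density multiplied by $1+z^2$ is bounded. Regress the Gaussian part of $v\cdot\xi$ on it. The conditional average given $(\xi_i)_{i\in\mathcal I}$ is then at most $C(1+(\sum_{i\in\mathcal I}v_i\xi_i)^2)$, whose mean is at most $2C$. ∎

The next lemma is deterministic and concerns one agent with arbitrary bounded labels.

**Lemma 4.** *On one sphere, write $z_\mu=x\cdot\xi_\mu$ and suppose the hyperplanes $z_\mu=0$ are distinct. Let $d\nu$ be proportional to $\exp(\beta\sum_\mu b_\mu\mathbf 1_{z_\mu>0})\,dx$, where $|b_\mu|\le L$. Let $U$ be a tangent vector field, bounded by $A$ and $A$-Lipschitz. Suppose $U$ vanishes outside a closed set on which*
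$$
\sum_{\mu:\,|z_\mu|\le\delta}\xi_\mu\xi_\mu^T\preceq A\delta\alpha N\,I.\tag{6}
$$
*Put $F=(\beta/N)\sum_\mu b_\mu\varphi_\delta(z_\mu)\xi_\mu$. For sufficiently small $\delta$ and $\beta$, and every nonnegative $f\in H^1$,*
$$
\Big|\int\big[U\cdot\nabla f+f\,(\operatorname{div}U+N\,U\cdot F)\big]d\nu\Big|\le C(\delta+\beta)\int(Nf+|\nabla f|)\,d\nu.
$$
*The constant and the smallness thresholds depend only on $t,L,A$.*

*Proof.* Fix a sign $\varsigma=\pm1$ and define
$$
\psi(z)=\tfrac12\operatorname{sgn}(z)(1-|z|/\delta)_+,\qquad \gamma_\mu=2\tanh(\beta b_\mu/2),\qquad \Gamma_\mu(u)=-\gamma_\mu u+\varsigma\epsilon\beta|u|,
$$
where $q=\frac\pi2t(L+1)A\delta$ and $\epsilon=2q(L+1)$. Take $\delta$ so small that $\epsilon\le1$, and hence $q\le1/2$. With $\Pi=I-xx^T$, define the corrected field $Y$ by
$$
Y=U+\frac1N\,\Pi\sum_\mu\psi(z_\mu)\,\Gamma_\mu(Y\cdot\xi_\mu)\,\xi_\mu\tag{7}
$$
on the closed set, and by $Y=0$ elsewhere. By (6), the right side is a $q$-contraction in $Y$. So $Y$ exists, $|Y|\le2|U|$, and $|Y-U|\le2qA$. Inside each cell cut out by the hyperplanes, the right side of (7) is Lipschitz in $x$. Together with $|Y|\le2|U|$, this makes $Y$ Lipschitz in each cell.

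We first show that the flux across every hyperplane has a sign. Consider a point lying only on hyperplane $\mu$. Let $n=\xi_\mu/\sqrt N$, let $Y^\pm$ be the limits from $\pm z_\mu>0$, and put
$$
y^\pm=Y^\pm\cdot n,\qquad m=\tfrac12(|y^+|+|y^-|),\qquad \bar\Gamma=\tfrac12(\Gamma_\mu(y^+)+\Gamma_\mu(y^-)).
$$
The limits solve (7) with $\psi(z_\mu)=\pm\frac12$. Subtracting, and using the positive homogeneity of $\Gamma_\mu$, gives
$$
Y^+-Y^-=\bar\Gamma n+r,\qquad |r|\le q|Y^+-Y^-|.
$$
Hence $|r|\le2q|\bar\Gamma|\le\epsilon\beta m$. The traces of $p=f\,d\nu/dx$ satisfy $p^+=e^{\beta b_\mu}p^-$, so
$$
p^+y^+-p^-y^-=\frac{p^++p^-}2\Big(y^+-y^-+\gamma_\mu\frac{y^++y^-}2\Big)=\frac{p^++p^-}2\,(\varsigma\epsilon\beta m+r\cdot n).
$$
This is zero or has sign $\varsigma$. The divergence theorem, summed over the cells, gives
$$
\varsigma\int(Y\cdot\nabla f+f\operatorname{div}Y)\,d\nu\le0,\tag{8}
$$
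where the divergence is computed inside the cells.

We now compute that divergence. Taking the trace in (6) shows that at most $A\delta\alpha N$ issues have $|z_\mu|\le\delta$. Cauchy–Schwarz then gives, for every vector $v$,
$$
\beta\sum_\mu\varphi_\delta(z_\mu)|v\cdot\xi_\mu|\le CN|v|.\tag{9}
$$
Since $\psi'=-\varphi_\delta$ away from $0$, differentiating (7) gives, almost everywhere,
$$
DY=DU+\mathcal B+\mathcal R_1DY+\mathcal R_2,\qquad
\mathcal B=-\frac1N\sum_\mu\varphi_\delta(z_\mu)\Gamma_\mu(Y\cdot\xi_\mu)\,\Pi\xi_\mu\xi_\mu^T\Pi.
$$
Here $\|\mathcal R_1\|\le q$, and $\mathcal R_2$, which comes from differentiating $\Pi$, has norm at most $4qA$. The corner of $\Gamma_\mu$ is harmless, because $D(Y\cdot\xi_\mu)=0$ almost everywhere on $\{Y\cdot\xi_\mu=0\}$.

By (9), $\mathcal B$ has trace norm $O(N)$, and hence so does $DY$. Therefore
$$
\operatorname{div}Y=\operatorname{div}U+\operatorname{tr}\mathcal B+O(\delta N).
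$$
Now use (9) again, with $|Y-U|=O(\delta)$, $\epsilon=O(\delta)$, $\gamma_\mu=\beta b_\mu+O(\beta^3)$ and $|\Pi\xi_\mu|^2=N-z_\mu^2$. This gives
$$
\operatorname{tr}\mathcal B=N\,U\cdot F+O((\delta+\beta)N).
$$
Insert this in (8), replace $Y\cdot\nabla f$ by $U\cdot\nabla f$ at cost $O(\delta)|\nabla f|$, and take both signs $\varsigma$. ∎

*Proof of Theorem 1.* By enlarging $C$ we may assume that $\beta$ is small. Take $\delta=\alpha^{-1/8}$, work on the event of Lemma 2, and let $N$ be so large that the $o(1)$ terms in Lemma 3 are below $\delta$.

Let $I_a(s)=\int|\nabla_af_s|^2/f_s\,d\nu$. By (1), $\log\|f_0\|_\infty\le(A_0+\pi tL)MN$. The entropy $\int f_s\log f_s\,d\nu$ is nonnegative and decreases at rate $N^{-1}\sum_aI_a$. Hence
$$
\int_0^\infty\sum_aI_a\,ds\le CMN^2.\tag{10}
$$

By Lemma 1, choose $\epsilon_1$ with $|Q_{ab}(s)|\le1-2\epsilon_1$ for all $s$ and $a\ne b$. Choose $\epsilon_0\le\min(\epsilon_1^2,1/8)$ as in Lemma 3. For $a\ne b$, define
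$$
d_{ab}=|x_a\cdot x_b-Q_{ab}(s)|^2+\ell(x_a)+\ell(x_b).
$$
Let $\zeta$ be smooth and nondecreasing, equal to the identity on $[0,\epsilon_0/2]$ and constant on $[\epsilon_0,\infty)$. Put $u_{ab}=\mathbb E\zeta(d_{ab})$ and $u_{aa}=0$. Since $d_{ab}\le6$, we have $\mathbb Ed_{ab}\le Cu_{ab}$.

Fix $a\ge1$ and freeze the other agents. By (1), the conditional measure has the form required in Lemma 4, with $b_\mu=\sum_cw_{ac}\sigma_c(\xi_\mu)$. Call its smoothed force $F_a$. The field $U=\nabla_a\zeta(d_{ab})$ is bounded and Lipschitz uniformly in $N$, by (4). It vanishes unless $\ell(x_a)\le1/8$, and there (6) holds by Lemmas 2 and 3(i). Also, by (4) and the formula for the spherical Laplacian,
$$
\operatorname{div}U=-(N-1)\,x_a\cdot\partial_a\zeta(d_{ab})+O(\sqrt N).
$$
Apply Lemma 4 and integrate over the other agents:
$$
-\frac1N\int\nabla_a\zeta(d_{ab})\cdot\nabla_af_s\,d\nu
=\mathbb E\big[\partial_a\zeta(d_{ab})\cdot(-x_a+\Pi_aF_a)\big]+O\big(\delta(1+\sqrt{I_a}/N)\big).\tag{11}
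$$

Let $V_0=0$ and $V_a=-x_a+\sum_{c\ne a}\kappa_{ac}(s)(x_c-Q_{ac}(s)x_a)$. On $\{d_{ab}<\epsilon_0\}$,
$$
|-x_a+\Pi_aF_a-V_a|\le C\delta+C\sum_{c\ne a}|w_{ac}|\sqrt{d_{ac}}.\tag{12}
$$
Indeed, Lemma 2 replaces the empirical force by its mean at cost $C\alpha^{-1/4}/\delta=C\delta$. If $d_{ac}<\epsilon_0$, the contribution of $c$ is given by Lemma 3(ii). Otherwise its contributions to both vectors are $O(|w_{ac}|)$, by Lemmas 1 and 3(i), which is enough.

By (2), replacing every scalar product in $V_a\cdot x_b+V_b\cdot x_a$ by the corresponding entry of $Q(s)$ gives exactly $\dot Q_{ab}$. Use this together with (4), (11) and (12). Writing $\omega_{ac}=|w_{ac}|$ for $a\ge1$ and $\omega_{0c}=0$, we obtain
$$
\dot u_{ab}\le C\Big[u_{ab}+\sum_c(\omega_{ac}+\omega_{bc})(u_{ac}+u_{bc})\Big]+e_a+e_b,
$$
where $e_0=0$ and $e_a=C\delta(1+\sqrt{I_a}/N)$.

Let $\tilde v$ solve
$$
\dot{\tilde v}_a=C(2+2L)\Big(\tilde v_a+\sum_c\omega_{ac}\tilde v_c\Big)+e_a,\qquad \tilde v_a(0)=\max_{b,c}u_{bc}(0)=o(1).
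$$
Comparison gives $u_{ab}\le\tilde v_a+\tilde v_b$. Each $\tilde v_a$ is nondecreasing, and $\tilde v_0(S)=o(1)$. Sum over $a\ge1$, using the symmetry of $\eta$, and apply Gronwall's inequality and (10). The result is $M^{-1}\sum_a\tilde v_a(S)\le Ce^{CS}\delta$. Take $v_a=C(\tilde v_a(S)+\tilde v_0(S))$ for $a\ge1$. ∎

We now turn to consensus times. Call a society *one-sided* if all $D_a<1$ or all $D_a>1$. Its *target* is $B$ in the first case and $-B$ in the second, and its *drive* is
$$
g=t\min_a|D_a-1|.
$$
Every network with a common peer pressure $H_0\ne1$ is one-sided. Let $s_d$ be the first time after which, under the limiting flow, every agent remains within the angle $\arctan(2/g)$ of the target. This angle corresponds to disagreement on a fraction at most $2/(\pi g)$ of the issues, which tends to zero as the information grows. Exact unanimity is excluded by Lemma 1.

**Theorem 2 (universal consensus time).** *Consider the limiting flow of a one-sided society, from any positive definite $Q(0)$.*

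*(a) On every network,*
$$
s_d\le\frac{\log(1+2gM)}{4g}+\frac5g.
$$

*(b) If no agent starts with a negative overlap with the target, then $s_d\le\pi/g$.*

*(c) Suppose that in the graph of links $\eta_{ac}>0$, balls of radius $r$ contain at most $\mathcal V(r)$ agents, where $r^{-1}\log\mathcal V(r)\to0$. Then $s_d$ is bounded in terms of $g$, $tL$ and $\mathcal V$ alone.*

*Proof.* Changing the signs of all $w_{a0}$ and $R_a$ preserves (3). We may therefore assume that the target is $R_a=1$, so that $\kappa_{a0}\ge g/\sqrt{1-R_a^2}$. Let $\Phi(s,u)$ be the propagator of $\dot y=-K(s)y$. Its entries are nonnegative, because $-K$ is nonnegative off the diagonal.

(b) If $R(0)\ge0$, then $R(s)\ge0$ for all $s$, by (3). For an agent with the smallest $R_a$, every term $R_c-Q_{ac}R_a$ is nonnegative. Thus (2) gives $\dot R_a\ge-R_a+g\sqrt{1-R_a^2}$. The largest angle $\theta$ to the target therefore satisfies $\dot\theta\le\cot\theta-g$ almost everywhere. This is at most $-g/2$ whenever $\theta\ge\arctan(2/g)$, and initially $\theta\le\pi/2$.

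(a) The idea is that any feedback which sustains a wrong overlap must also amplify fluctuations on neutral issues, and those fluctuations are bounded. By (3),
$$
G(s)=\Phi(s,0)G(0)\Phi(s,0)^T+2\int_0^s\Phi(s,u)\Phi(s,u)^Tdu.
$$
Since $G_{aa}\le1$,
$$
\int_0^s\sum_c\Phi_{ac}(s,u)^2\,du\le\frac12.\tag{13}
$$
Let $n_a=\max(-R_a,0)$. Since $1/\sqrt{1-n_a^2}\ge2n_a$, equation (3) gives $\dot n\le-Kn-2gn$, componentwise and almost everywhere.

Fix $s_1>0$, and put $y(s)=\Phi(s,s_1)n(s_1)$ for $s\ge s_1$. For every $u\le s_1$, comparison and $n_c(u)\le1$ give
$$
0\le y_a(s)\le e^{-2g(s_1-u)}\sum_c\Phi_{ac}(s,u).\tag{14}
$$
Multiply by $e^{2g(s_1-u)}$, square, apply Cauchy–Schwarz and integrate over $u\in[0,s_1]$. By (13),
$$
y_a(s)^2\,\frac{e^{4gs_1}-1}{4g}\le\frac M2.
$$
With $s_1=(4g)^{-1}\log(1+2gM)$, this says $y_a(s)\le1$.

The vector $z=R+(1-g(s-s_1))y$ is nonnegative at time $s_1$, and
$$
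\dot z_a=-(Kz)_a+\kappa_{a0}-gy_a\ge-(Kz)_a.
$$
So $z$ stays nonnegative, and $R(s_1+1/g)\ge0$. Part (b) completes the proof, as $1+\pi<5$.

(c) It suffices to find $s_1\ge2$, independent of $M$, such that $y_a\le1$ on $[s_1,s_1+1/g]$. By Lemma 1, after time $1$ the absolute row sums of $K$ are at most $\Lambda=1+2tL/\sqrt{\lambda_*}$. Given $a$ and $s$, use (13) to choose $u\in[1,2]$ with $\sum_c\Phi_{ac}(s,u)^2\le1$.

Put $r=\lceil2e\Lambda(s_1+1/g)\rceil$. Agents farther than $r$ from $a$ enter the Dyson series for row $a$ of $\Phi$ only at orders above $r$. Their total contribution is at most $\sum_{j>r}(\Lambda s)^j/j!\le1$. Hence (14) gives
$$
y_a(s)\le e^{-2g(s_1-2)}\big(\sqrt{\mathcal V(r)}+1\big),
$$
which is at most $1$ for large $s_1$. ∎

Theorem 1 transfers these bounds to the thermal dynamics. Fix $t,L,A_0,\lambda_0,g$ and $\varepsilon>0$, and let $N$ be large. With high probability over the issues, at the time given in (a) the expected fraction of agents farther than $\arctan(2/g)+\varepsilon$ from the target is at most $\varepsilon$, provided $\beta\le cM^{-C}$. In cases (b) and (c), a sufficiently small $\beta$ independent of $M$ is enough.

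To see that (a) is sharp, take the fully connected society, with $\eta_{ac}=H_0/(M-1)$, $H_0>1$ and $g=t(H_0-1)$. We again measure $R$ relative to $B$. Define
$$
\Psi(R)=\frac{tH_0R}{\sqrt{1+R^2}}-\frac R{\sqrt{1-R^2}}.
$$

**Theorem 3 (fully connected societies).** *Fix $t$ and $H_0>1$, and suppose $\Psi(R_*)=g$ for some $R_*\in(0,1)$. Start the limiting flow from $R_a=R_*$ and $Q_{ac}=R_*^2$ for distinct agents $a,c$. Then, as $M\to\infty$,*
$$
s_d=\frac{R_*\sqrt{1-R_*^2}}{2g}\,\log M+O(1).\tag{15}
$$
*Consequently, for each $g>0$, the supremum of $s_d$ over all $t$, all one-sided networks of size $M$ with drive $g$, and all positive definite initial states equals*
$$
\frac{\log M}{4g}+O_g(1),
$$
*and fully connected societies attain it up to $O_g(1)$.*

*Proof.* By symmetry, $R_a=R$ and $Q_{ac}=W$ at all times. Put $m=W-R^2$ and $T=\sqrt{(1-W)/(1+W)}$. Equations (3) become
$$
\dot R=\gamma R-\frac g{\sqrt{1-R^2}},\qquad \dot m=2\gamma m+\frac{2tH_0T}{M-1},\qquad \gamma=-1+\frac{gR}{\sqrt{1-R^2}}+tH_0T.\tag{16}
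$$
In particular, $m>0$ for $s>0$. On $m=0$, the first equation reads $\dot R=\sqrt{1-R^2}\,(\Psi(R)-g)$. It vanishes at $(R_*,0)$, where $\gamma$ takes the value
$$
\gamma_*=\frac g{R_*\sqrt{1-R_*^2}}.
$$
The function $\Psi$ is concave on $[0,1)$ and $\Psi(0)=0$, so $\Psi'(R_*)\le g/R_*$. Thus $\partial\dot R/\partial R\le\gamma_*$ at $(R_*,0)$.

In a small neighborhood of this point, independent of $M$, we therefore have
$$
\tfrac d{ds}|R-R_*|\le\tfrac43\gamma_*|R-R_*|+Cm,\qquad \dot m\ge\tfrac53\gamma_*m.
$$
It follows that $|R-R_*|\le3Cm/\gamma_*$ until $m$ reaches a small constant $m_0$. During this stage,
$$
\dot m=2\gamma_*m\,(1+O(m))+b(s)/M,
$$
with $b$ between two positive constants. The stage therefore lasts $(2\gamma_*)^{-1}\log M+O(1)$.

Afterwards, as long as $R>0$, (16) gives
$$
\frac d{ds}\frac R{\sqrt m}\le-\frac g{\sqrt{m(1-R^2)}}\le-g.
$$
So $R$ reaches zero within a further time $1/(g\sqrt{m_0})$. Theorem 2(b) now gives (15).

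Finally, given $g$, choose $t$ and $H_0$ with $tH_0=\sqrt3\,(1+g)$ and $t(H_0-1)=g$. Then $R_*=1/\sqrt2$ solves $\Psi=g$, and (15) matches Theorem 2(a). ∎

These initial states include societies that almost fully accept the rule. If $1<H_0<2+\sqrt2$, then $H_0/\sqrt2>H_0-1$, so $\Psi=g$ has a root $R_*\to1$ as $t\to\infty$. With the same $t$, $H_0$ and initial overlaps, a periodic lattice of fixed dimension overturns the rule in bounded time. The fully connected society needs a time of order $\log M$.

It remains to show that one-sidedness cannot be dropped, even for a single agent.

**Theorem 4 (an entropic trap).** *For every $h\in(0,1/3)$ there is a connected network with $D_1=1-h$ and $D_a>1$ for all $a\ne1$ that has the following properties.*

*(a) On every issue, unanimous opposition to $B$ is the unique minimizer of the energy.*

*(b) For every sufficiently large $t$, there are a positive definite $Q(0)$ and $\beta_0,c>0$ such that the following holds for $\beta<\beta_0$, with probability tending to one over the issues. Start the thermal dynamics from the standard law. At each time $s\le e^{cN}$, all agents lie within the angle $C/t$ of $B$ with probability at least $1-e^{-cN}$. The constant $C$ depends only on the network.*

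*Proof.* Take agent $1$ and $k$ pairs of other agents. Join each of the latter to agent $1$ with strength $w=(1-h)/(2k)$, and to its partner with strength $\eta=1-w/2$. Then $w_{10}=h$, and $w_{a0}=-w/2$ for $a\ne1$.

If agent $1$ agrees with $B$ on an issue, the energy of that issue is nonnegative. If it disagrees, the unique minimum is $h-kw<0$, attained by unanimous opposition. This proves (a).

For (b), we find a well of the free energy
$$
\mathcal F(Q)=t\sum_{0\le a<c\le M}w_{ac}\arccos Q_{ac}-\tfrac12\log\det Q.
$$
Near $B$, write $G=\hat G/t^2$ and $R_a=\sqrt{1-G_{aa}}$, and realize $\hat G$ as the Gram matrix of vectors $u_a$. As $t\to\infty$, $\mathcal F-M\log t$ converges, locally uniformly on positive definite $\hat G$, to
$$
\mathcal F_\infty=h|u_1|+\sum_{\text{pairs }(u,u')}\big[\eta|u-u'|+w\,e(u)+w\,e(u')\big]-\tfrac12\log\det\hat G,
$$
where $e(u)=|u-u_1|-|u|/2$.

Fix $\rho=|u_1|\le2/h$. For a pair, let $v,v'$ be the components of $u,u'$ perpendicular to $u_1$. Fischer's determinant inequality gives
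$$
\det\hat G\le\rho^2\prod_{\text{pairs}}|v\wedge v'|^2,
$$
with equality when these components of different pairs are orthogonal. So the pairs can be optimized separately. We compare the contribution of a pair with
$$
\Omega(v,v')=\eta|v-v'|+\tfrac w2(|v|+|v'|)-\log|v\wedge v'|,\qquad \Omega_0=\min\Omega.
$$
Taking $|v|=k$, and $v'-v$ a unit vector perpendicular to $v$, gives $\Omega_0\le C-\log k$. On the other hand, $|v\wedge v'|\le|v-v'|\min(|v|,|v'|)$ gives $\Omega\ge-\log\min(|v|,|v'|)$. Thus $\Omega\le\Omega_0+1$ forces $|v|,|v'|\ge ck$.

Let $p$ be the component of $u$ along $u_1$. From $|u-u_1|\ge|u|-\rho p/|u|$ and $|u|-|v|\ge p^2/(2|u|)$, we get
$$
e(u)\ge\tfrac12|v|-\min(\rho,\rho^2/|v|).
$$
At $p=0$ we also have $e(u)\le\frac12|v|+\rho^2/(2|v|)$. For large $k$, pairs with $\Omega>\Omega_0+1$ contribute more than $\Omega_0+1-2w\rho\ge\Omega_0$. For the others, the lower bound, and the upper bound at $p=0$, differ from $\Omega$ by $O(k^{-2})$. Hence, uniformly for $\rho\le2/h$,
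$$
\inf_{|u_1|=\rho}\mathcal F_\infty=h\rho-\log\rho+k\Omega_0+O(1/k).
$$
Fix $k$ so large that this is strictly greater at $\rho=2/h$ than at $\rho=1/h$.

Since $e(u)\ge|u|/2-\rho$, the sublevel sets of $\mathcal F_\infty$ in $\{\rho\le2/h\}$ are compact sets of positive definite matrices. The well therefore persists for all large $t$. There are an open set $\mathcal O$, relatively compact among positive definite overlap matrices, a point $Q(0)\in\mathcal O$ and $\Delta>0$ such that
$$
\mathcal F\ge\mathcal F_0:=\mathcal F(Q(0))\ \text{ on }\mathcal O,\qquad \mathcal F\ge\mathcal F_0+2\Delta\ \text{ on }\partial\mathcal O.
$$
On $\mathcal O$, all angles to $B$ are at most $C/t$.

We now show that the well traps the dynamics. From here on, constants may depend on $t$. Put $\ell_{\rm tot}=\sum_a\ell(x_a)$. For small $\epsilon$, choose a cutoff $0\le\phi\le1$, with Lipschitz constant independent of $N$, such that:

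- $\phi=1$ when $Q\in\mathcal O$, $\mathcal F\le\mathcal F_0+\Delta$ and $\ell_{\rm tot}\le\epsilon^2$;
- $\phi=0$ unless $Q\in\mathcal O$ and $\ell_{\rm tot}\le2\epsilon^2$.

The Berry–Esseen theorem for convex sets [10] bounds the error of the Gaussian approximation, for a standardized sum of independent planar vectors, by a constant times the sum of their third absolute moments. We have $\sum_i|x_i|^3\le\tau+(2\ell(x))^{3/2}$. With Lemma 2, this gives on $\{\phi>0\}$
$$
\Big|\frac{\beta E}N-t\sum_{a<c}w_{ac}\arccos Q_{ac}\Big|\le r:=C(\epsilon^3+\alpha^{-1/4})+o(1).
$$
By (4), $\sqrt\ell$ is $2$-Lipschitz. Concentration on the sphere shows that under $dx$, given $Q$, the event $\ell_{\rm tot}>\epsilon^2$ has probability at most $e^{-c\epsilon^2N}$. By (5), absorbing $o(1)$ terms in $r$,
$$
Z\,\nu(0<\phi<1)\le e^{-N[\mathcal F_0+\min(\Delta,c\epsilon^2)-r]}.
$$

Discard the part of the initial law with $\ell_{\rm tot}>\epsilon^2$, whose mass is at most $e^{-c\epsilon^2N}$. By (5), the remainder has density at most $Ze^{N(\mathcal F_0+r)}\phi$ with respect to $\nu$. The spectral theorem gives
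$$
\int(1-\phi)\,T_s\phi\,d\nu\le\int\phi(1-\phi)\,d\nu+s\,\mathcal E(\phi,\phi)\le(1+C_\epsilon s)\,\nu(0<\phi<1).
$$
The probability that $Q\notin\mathcal O$ at time $s$ is therefore at most
$$
e^{-c\epsilon^2N}+(1+C_\epsilon s)\,e^{-N[\min(\Delta,c\epsilon^2)-2r]}.
$$
Choose $\epsilon$ small, and then $\alpha=\pi t/\beta$ large, so that the bracket is positive. This proves (b). ∎

*Discussion:* The equilibrium calculation of [1] describes agents who approach consensus while remaining independent on socially neutral issues, that is, with $W=R^2$. Equations (16) give these issues a different role in the dynamics. For $M=\infty$, the curve $W=R^2$ is invariant, and it can contain fixed points loyal to $B$ even when $H_0>1$. A finite society leaves such a point by first building agreement on neutral issues. That agreement is seeded at order $1/M$, and its growth takes all but a bounded part of the consensus time.

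A logarithmic delay in leaving an unstable state is classical [11]. Theorem 2 adds that no one-sided network and no initial state can do worse, and Theorem 3 shows that its constant is exact. The advantage of local connections has a precedent in coordination games with binary strategies [12], where well-connected populations can be exponentially slow. The removal of barriers by continuous spins also appears in the $O(N)$ model on a cycle [13]. Theorem 4 shows a limit of that mechanism: with peer pressures on both sides of the critical value, entropy can preserve the *status quo* at arbitrarily large $\alpha\beta$.

All our results concern high temperature and the limit $N\to\infty$ taken first. The logarithmic law is proved for the limiting flow, and it transfers to the thermal dynamics when $\beta$ is polynomially small in $1/M$. We have not determined the worst-case time when $M\to\infty$ at fixed $\beta$, nor classified the networks that possess a trap.
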